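# The BLASSO Returns Gauss Nodes for Unresolved Positive Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Gaussian deconvolution on $\mathbb R$ by the BLASSO when the source is an arbitrary positive measure with compact support, and ask what the program returns when it cannot resolve this source. We show that the number of spikes passes from $k$ to $k+1$ at $\lambda\approx h_k/(2k-1)!!$, where $h_k$ is the squared norm of the $k$-th monic orthogonal polynomial of a Gaussian reweighting of the source. Between two thresholds, the spikes are close to Gauss quadrature nodes, and their number is stable under noise. The thresholds are asymptotically exact both when the source shrinks to a point and when it is fixed and $\lambda\to0$. In the second case, the spikes of a regular source follow the equilibrium measure of its support, whatever its density.

## 1 Introduction

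### 1.1 Deconvolution Below the Resolution Limit

A positive source $m_0$ is observed through a Gaussian blur as $\Phi m_0+w$, where $w\in L^2(\mathbb R)$ is noise and
$$\Phi m=\int\varphi(x)\,dm(x),\qquad \varphi(x)=(2/\pi)^{1/4}e^{-(\cdot-x)^2}.$$
The BLASSO [4] estimates $m_0$ by solving, over finite signed measures,
$$\min_m\ \tfrac12\|\Phi m-\Phi m_0-w\|^2+\lambda|m|(\mathbb R).\tag*{$\mathcal P_\lambda(w)$}$$
We write $\mathcal P^+_\lambda(w)$ for the same problem restricted to $m\ge0$. Both have a unique solution, since $\Phi$ is injective.

The solution is always a finite sum of spikes. This remains true when $m_0$ is a cluster too tight to be resolved, or has a density. How many spikes are then returned, and where are they?

### 1.2 Previous Works

**BLASSO for positive spikes.** Denoyelle, Duval and Peyré [5] consider $N$ spikes at mutual distances of order $t$. They prove support recovery for $\lambda\lesssim t^{2N-1}$ and $\|w\|\lesssim\lambda$, under a non-degeneracy condition that they verify for the Gaussian filter. Duval [6] characterizes that condition, and Poon and Peyré [15] study higher dimensions. These works, like [7], describe the end of the regularization path of a sparse source. Independently of any algorithm, the critical noise levels are $t^{2N-2}$ for counting the spikes and $t^{2N-1}$ for locating them [11, 12].

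**Number of atoms in Gaussian mixtures.** Polyanskiy and Wu [14] show that the nonparametric maximum likelihood estimator has $O(\log n)$ atoms. Ma, Wu and Yang [13] show that of order $\log(1/\epsilon)/\log\log(1/\epsilon)$ atoms are needed, in the worst case, to approximate a compactly supported mixture within $\epsilon$. These results determine the number of atoms up to constant factors. Gauss quadrature is used in [13, 20] to construct approximations and estimators.

**Kernel quadrature.** Karvonen and Särkkä [9] prove, under a uniqueness assumption, that optimal Gaussian kernel quadrature with a fixed number of nodes tends to Gauss quadrature as the kernel flattens. The behavior of the nodes for a fixed kernel, as their number grows, is stated as open in [1].

### 1.3 Contributions

**Main results.** Theorem 1 describes the noiseless regularization path of every positive source supported in $[-t,t]$. It gives the number $k$ of spikes through explicit thresholds, with relative error $O(t\log(2k)/\sqrt k)$, and it locates the spikes. Its constants depend only on an upper bound for $t$. Theorem 2 adds noise. As a by-product, Corollary 3 answers the question of [1] for the one-dimensional Gaussian kernel.

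**Scope.** Only the Gaussian filter is treated. We do not prove that the number of spikes is monotone inside the narrow window around each threshold.

**Roadmap.** Section 2 states the results and Section 3 builds the test functions used throughout. Sections 4 and 5 prove Theorem 1, and Section 6 proves Theorem 2.

### 1.4 Notations

**Measures.** We fix $T>0$ and let $0<t\le T$. The constants $C\geq 1$, and those in $O(\cdot)$, depend only on $T$. The source $m_0\neq0$ is a finite positive measure on $[-t,t]$ whose support has $N\le\infty$ points. We write $\mu(g)=\int g\,d\mu$ and $\ell=dy/\sqrt{2\pi}$. With $G$ a standard normal variable, $\gamma_d=\mathbb E|G|^d$. Thus $\gamma_{2k}=(2k-1)!!$ and $\sqrt{d!}\asymp(d+1)^{1/4}\gamma_d$.

**Kernels.** Let $K_x(y)=\langle\varphi(x),\varphi(y)\rangle=e^{-(x-y)^2/2}$, so that $\ell(K_x)=1$. The space $\mathcal K=\Phi^*L^2$, normed by $\|\Phi^*p\|=\|p\|$, has reproducing kernel $K$. Its elements are analytic, vanish at infinity and satisfy $\sup|g|\le\|g\|$. For each $c$, the functions $(y-c)^jK_c(y)/\sqrt{j!}$ are an orthonormal basis of $\mathcal K$.

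**Orthogonal polynomials.** For a positive measure $\mu$ on $[-t,t]$, let $h_j(\mu)$ be the minimum of $\mu(P^2)$ over monic polynomials of degree $j$. If the support has at least $j$ points, the minimizer $P_j$ is unique, and its zeros are the $j$ *Gauss nodes* of $\mu$. We use the following standard facts [18]. The nodes lie in $[-t,t]$, and those of $P_j$ and $P_{j+1}$ interlace. The sums of the zeros of $P_j$ and $P_{j+1}$ differ by at most $t$. Finally, $h_{j+1}\le t^2h_j$.

## 2 Asymptotic Analysis of the Regularization Path

### 2.1 The Thresholds

**Definition 1.** For $1\le j\le N$, let $c_j$ be the mean of the $j$ Gauss nodes of $m_0$. Let $c_0$ maximize $c\mapsto m_0(K_c)$. We set
$$\nu_j=K_{c_j}m_0,\qquad \Lambda_j=\Lambda_j(m_0)=\frac{h_j(\nu_j)}{(2j-1)!!}.$$

The measures $m_0$ and $K_cm_0$, for $|c|\le t$, are comparable within a factor $C$. Hence
$$\Lambda_j\le Ct^{2(j-i)}\frac{\gamma_{2i}}{\gamma_{2j}}\Lambda_i\qquad(i\le j).\tag{1}$$
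In particular $\Lambda_j\le C\Lambda_i$ and $\Lambda_j\le Ct^2\Lambda_{j-1}/j$. If $N$ is finite, then $\Lambda_N=0$.

### 2.2 Main Contribution

Let $m_\lambda$ be the solution of $\mathcal P_\lambda^+(0)$. It is zero if and only if $\lambda\ge\Lambda_0$.

**Theorem 1.** *Let $0<\lambda<\Lambda_0$. Then $m_\lambda$ consists of finitely many spikes $x_1<\dots<x_k$, with $k\le N$, all in the convex hull of $\operatorname{supp}m_0$. Let $\varepsilon_k=t\log(2k)/\sqrt k$, and let $\zeta_1<\dots<\zeta_k$ be the Gauss nodes of $\nu_k$.*

*(i) We have*
$$e^{-C\varepsilon_k}\Lambda_k\le\lambda\le e^{C\varepsilon_k}\Lambda_{k-1},\qquad \Big|\log\frac{\lambda+\Lambda_{k-1}(m_\lambda)}{\Lambda_{k-1}(m_0)}\Big|\le C\varepsilon_k .$$

*(ii) We always have $\sum_i|x_i-\zeta_i|\le C\sqrt k\log(2k)$, and the same bound holds for the Gauss nodes of $m_0$. If $\lambda\le\Lambda_{k-1}/C$, then*
$$\sum_{i=1}^k|x_i-\zeta_i|\le Ct\log(2k)\Big(\frac{t^2}{\sqrt k}+\frac{\lambda}{\Lambda_{k-1}}\Big).$$

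*(iii) If $k\ge Ct^2$, then $m_\lambda$ is also the solution of $\mathcal P_\lambda(0)$.*

The second estimate in (i) is a soft-thresholding rule: up to a small error, the BLASSO subtracts $\lambda$ from the last threshold that exceeds $\lambda$. Note that $\varepsilon_k\to0$ as soon as $t\to0$ or $k\to\infty$.

**Theorem 2.** *There is $C_1$, depending only on $T$, with the following property. Let $1\le k\le N$ and $\lambda>0$ satisfy*
$$k\ge C_1t^2,\qquad C_1\Lambda_k\le\lambda\le\Lambda_{k-1}/C_1,\qquad\|w\|\le\lambda/(C_1k^{1/4}).$$
*Then $m_\lambda$ has exactly $k$ spikes. The solution of $\mathcal P_\lambda(w)$ has exactly $k$ spikes $\hat x_1<\dots<\hat x_k$, all positive, and*
$$\sum_{i=1}^k|\hat x_i-x_i|\le Ck^{3/4}\log(2k)\,\|w\|/\Lambda_{k-1}.$$

The proofs have three steps.

**Step 1 (Sections 3 and 4.1).** The optimality conditions say that $m_\lambda$ is an exact quadrature for the *signed* measure $m_0-\lambda\ell$ on a space of dimension $2k$. This space depends on the unknown spikes. We write its elements with prescribed zeros as unitary integrals.

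**Step 2 (Sections 4.2 and 4.3).** A Pfaffian inequality confines the spikes to the convex hull of the source.

**Step 3 (Sections 4.4, 5 and 6).** On that hull, the unitary integrals are almost constant, so the test functions are almost polynomials times a fixed Gaussian. This gives the thresholds and approximate orthogonality relations. Noise is then handled by perturbation.

### 2.3 Consequences

The three corollaries are proved in Appendix A.3.

**Corollary 1 (shrinking source).** *Let $m_0$ be the image under $x\mapsto tx$ of a fixed positive measure $\mu$ on $[-1,1]$. As $t\to0$, we have $\Lambda_j\sim t^{2j}h_j(\mu)/(2j-1)!!$ for each $j<N$. Fix $k\le N$ and suppose $\Lambda_k\ll\lambda\ll\Lambda_{k-1}$. Then $m_\lambda$ eventually has $k$ spikes. After dilation by $1/t$, its positions and amplitudes converge to the nodes and weights of the $k$-point Gauss rule of $\mu$.*

The regime of [5] is thus contained in the last step of a staircase, on which the Gauss rule is the source itself.

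For the next statement, let $S=\operatorname{supp}m_0$. The measure $m_0$ is *regular* if $h_k(m_0)^{1/2k}\to\operatorname{cap}S$, the logarithmic capacity [16]. An almost everywhere positive density on an interval is an example.

**Corollary 2 (fixed source).** *Let $m_0$ be regular with $\operatorname{cap}S>0$. As $\lambda\to0$, the solution of $\mathcal P_\lambda(0)$ has*
$$k\sim\frac{\log(1/\lambda)}{\log\log(1/\lambda)}$$
*spikes, and $\frac1k\sum_i\delta_{x_i}$ converges to the equilibrium measure of $S$. Suppose that $m_0$ has a density $f$ on $[-t,t]$ with $\int_0^\pi\log f(t\cos s)\,ds>-\infty$. Then the limit is the arcsine law, and*
$$\Lambda_k\sim\pi t\,e^{-t^2/4}\exp\Big(\frac1\pi\int_0^\pi\log f(t\cos s)\,ds\Big)\frac{(t/2)^{2k}}{(2k-1)!!}.$$

The spikes returned for such a source therefore accumulate at the ends of its support, even where the density is smallest.

**Corollary 3 (kernel quadrature).** *Let $N>k\ge Ct^2$, and let $m$ minimize $\|\Phi(m-m_0)\|$ among signed measures with at most $k$ atoms. Then $m$ has exactly $k$ atoms $x_1<\dots<x_k$, and $\sum_i|x_i-\zeta_i|\le Ct^3\log(2k)/\sqrt k$.*

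## 3 Preliminaries

**Test functions.** For $a\in\mathbb R^n$, let $\bar a$ be the mean of its entries and $\omega_a(y)=\prod_j(y-a_j)$. Define
$$V_a=\{e^{-y^2/2}F(y):\ \omega_a(\partial)F=0\}.$$
This space is spanned by the functions $\partial_x^rK_x|_{x=a_j}$, with $r$ less than the multiplicity of $a_j$. Its orthogonal complement in $\mathcal K$ consists of the functions that vanish on $a$, with multiplicities.

For $a\in\mathbb R^{d+1}$ and $b\in\mathbb R^d$, let $M=U\operatorname{diag}(a_j-\bar a)U^*$, with $U$ Haar distributed on the unitary group. Set
$$I(y)=\mathbb E\,e^{\operatorname{tr}(M\operatorname{diag}(b,y))},\qquad W(y)=\frac{I(y)}{I(\bar a)}>0,\qquad g_{a,b}=\omega_b\,K_{\bar a}\,W .$$
The Harish-Chandra–Itzykson–Zuber formula [8] states that, for $n$ distinct $a_i$ and $n$ distinct $b_j$,
$$\mathbb E\,e^{\operatorname{tr}(U\operatorname{diag}(a)U^*\operatorname{diag}(b))}=\Big(\prod_{j<n}j!\Big)\frac{\det[e^{a_ib_j}]}{\prod_{i<j}(a_j-a_i)(b_j-b_i)}.$$
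It shows that $g_{a,b}\in V_a$. By continuity this holds for all $a$ and $b$. The construction commutes with translations.

In the next two lemmas, $d\ge1$, the entries of $a$ and $b$ lie in $[-t,t]$, and
$$\sigma^2=\tfrac1{d+1}\sum(a_j-\bar a)^2,\qquad \tau^2=\tfrac1d\sum(b_j-\bar a)^2,$$
$$\beta=\tfrac1{\sqrt d}\Big|\sum(b_j-\bar a)\Big|,\qquad\Delta=|\sigma^2-\tau^2|+\tfrac t{\sqrt d}.$$
They are proved in Appendices A.1 and A.2.

**Lemma 1.** *With $u=y-\bar a$, we have $|\log W(y)|\le2t|u|$ and*
$$\Big|\log W(y)-\frac{\sigma^2u^2}{2d}\Big|\le Ct^2\frac{|u|}d\Big(1+\frac{u^2}d\Big).$$

Consequently, for $c,y\in[-t,t]$,
$$g_{a,b}(y)=\omega_b(y)K_c(y)\,e^{O(t|\bar a-c|+t^3/d)}.\tag{2}$$

**Lemma 2.** *Let $g=g_{a,b}$.*

*(a) $\ell(|g|)\le\gamma_d\,e^{2\beta+C\Delta}$.*

*(b) If $g\ge0$, then $\ell(g)\ge\gamma_d\,e^{-C\Delta}$ and $\sup g\ge\gamma_d/C$.*

*(c) If $d$ is odd, then $|\ell(g)|\le C\gamma_d(\beta+t/\sqrt d)e^{2\beta}$.*

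**Interpolants of the constant function.** Let $u\in\mathcal K$ be such that $1-u$ vanishes on $b$. The linear form $\ell-\langle u,\cdot\rangle$ maps $K_x$ to $1-u(x)$, so it vanishes on $V_b$. For $x\notin b$, the function $g=g_{(b,x),b}$ is orthogonal to $V_b$ and equals some $\kappa K_x$ modulo $V_b$. Hence $\|g\|^2=\kappa g(x)$, and
$$\ell(g)-\langle u,g\rangle=\frac{\|g\|^2}{g(x)}\,(1-u(x)).\tag{3}$$
We denote by $\eta_b$ the unique such $u$ in $V_b$. For it, $\langle\eta_b,g\rangle=0$. When all entries of $b$ are doubled, $\eta_b$ is the vanishing derivatives precertificate of [5, 7].

**Zeros of almost orthogonal polynomials.** Let $\mu$ be a positive measure on $[-t,t]$ with at least $k$ support points. Let $Q$ be monic of degree $k$, with real zeros $x_1\le\dots\le x_k$. Set
$$\delta=\frac{\|Q-P_k\|_{L^2(\mu)}}{\sqrt{h_{k-1}}},\qquad\rho=\frac{\|Q\|_{L^2(\mu)}}{\sqrt{h_{k-1}}}.$$
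Since $\rho^2=\delta^2+h_k/h_{k-1}$, we have $\delta\le\rho\le\delta+t$.

**Lemma 3.** *The ordered zeros $\xi_i$ of $P_k$ satisfy $|\sum(x_i-\xi_i)|\le\delta$ and $\sum|x_i-\xi_i|\le C\delta\log(2k)$.*

*Proof.* We follow an argument of Kahan (see [2]). On polynomials of degree less than $k$, with the $L^2(\mu)$ norm, multiplication by $y$ modulo $P_k$ is a symmetric operator $J$ with eigenvalues $\xi_i$. Multiplication by $y$ modulo $Q$ is $J+E$, with eigenvalues $x_i$, where $E$ has rank one and norm $\delta$. Taking traces gives the first bound.

Choose an orthonormal basis in which $J+E$ is upper triangular, with diagonal $X$. The symmetric matrix $J-X$ has the same lower triangle, diagonal included, as $-E$. Triangular truncation has norm $O(\log 2k)$ for the trace norm $\|\cdot\|_1$ [10]. So $\|J-X\|_1\le C\delta\log(2k)$. Lidskii's inequality [2] gives $\sum|x_i-\xi_i|\le\|J-X\|_1$. ∎

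## 4 Localizing and Counting the Spikes

### 4.1 First Order Optimality Conditions

Write $m=m_\lambda$ and $\eta=\Phi^*\Phi(m_0-m)/\lambda$. Optimality for $\mathcal P^+_\lambda(0)$ means that $\eta\le1$, with equality on $\operatorname{supp}m$ [6]. Since $\eta$ is analytic and vanishes at infinity, this support is a finite set $x_1<\dots<x_k$.

Let $\bar x$ be the mean of the $x_i$, let $Q=\prod(y-x_i)$, and let $z=(x_1,x_1,\dots,x_k,x_k)$. Let $z'$ be $z$ without its last entry. The function $1-\eta$ vanishes on $z$, and $\lambda\langle\eta,g\rangle=m_0(g)-m(g)$. Therefore
$$m(g)=m_0(g)-\lambda\ell(g)\qquad\text{for all }g\in V_z.\tag{4}$$
Now take $g=g_{(z,x),z}\ge0$, for which $m(g)=0$. Applying (3) to $\eta$ and to $\eta_z$ gives, for $x\notin z$,
$$m_0(g)\le\lambda\ell(g),\qquad 1-\eta(x)\le1-\eta_z(x)=\frac{\ell(g)\,g(x)}{\|g\|^2}.\tag{5}$$
The first inequality extends to every $x$ by continuity.

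### 4.2 A Pfaffian Inequality

In [5], the sign of the first non-vanishing derivative of the limiting precertificate is obtained by writing a minor as a squared Pfaffian. The next lemma extends that idea to points that do not coalesce. The Pfaffians in its proof also occur in [19].

**Lemma 4.** *If $x\ge\max b$, then $\ell(g_{(b,x),b})\ge0$.*

*Proof.* The case of empty $b$ is trivial. By continuity, we may assume $b_1<\dots<b_n<b_{n+1}=x$. By (3), it suffices to show that $\eta_b(x)\le1$.

By the Schur complement formula, $1-\eta_b(x)$ has the sign of the determinant whose rows are $(K_{b_1}(b_i),\dots,K_{b_n}(b_i),1)$, for $1\le i\le n+1$. Subtract from each of the first $n$ rows the next one. The determinant becomes
$$\int_{b_1<u_1<b_2<\dots<u_n<b_{n+1}}\det[A(b_i,u_j)]\,du,\qquad A(s,s')=(s'-s)K_s(s').$$
We show that the integrand is nonnegative. List $b_1<u_1<\dots<b_n<u_n$ as $s_1<\dots<s_{2n}$, and let $\mathbf A$ be the skew-symmetric matrix $[A(s_i,s_j)]$.

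*Every principal Pfaffian of $\mathbf A$ is nonnegative.* Translate so that $s_1>0$, and remove the positive factors $e^{-s_i^2/2}$. What remains is the matrix of the 2-form $\sum_{l\ge0}v_l\wedge v_{l+1}/l!$, where $v_l=(s_i^l)_i$. Its Pfaffians are positive combinations of the minors $\det(v_{l_1},v_{l_1+1},v_{l_2},v_{l_2+1},\dots)$ with $l_1<l_2<\cdots$. These are generalized Vandermonde determinants with nondecreasing exponents, so they are nonnegative.

*The integrand is a sum of products of such Pfaffians.* Let $\mathbf A'_{ij}=(-1)^{i+j+1}\mathbf A_{ij}$. The matrix $\mathbf A+\mathbf A'$ only couples odd with even indices, so its Pfaffian is $2^n\det[A(b_i,u_j)]$. We use the addition formula [17]
$$\operatorname{Pf}(\mathbf A+\mathbf A')=\sum_{|L|\text{ even}}\epsilon_L\operatorname{Pf}\mathbf A'_L\operatorname{Pf}\mathbf A_{L^c},\qquad\epsilon_L=(-1)^{\sum_{i\in L}i-|L|/2}.$$
Here $\operatorname{Pf}\mathbf A'_L=\epsilon_L\operatorname{Pf}\mathbf A_L$, so all the signs cancel:
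$$\det[A(b_i,u_j)]=2^{-n}\sum_{|L|\text{ even}}\operatorname{Pf}\mathbf A_L\operatorname{Pf}\mathbf A_{L^c}\ge0.\qquad∎$$

### 4.3 Localization and Proof of Theorem 1(iii)

For any $\xi\in\mathbb R^{k-1}$, the function $g=g_{z',(\xi,\xi)}$ is nonnegative and has at most $k-1$ distinct zeros. So $m(g)>0$, and (4) gives $m_0(g)>0$. Hence $N\ge k$.

Next let $g=g_{z,z'}$. Then $m(g)=0$, so $m_0(g)=\lambda\ell(g)\ge0$ by Lemma 4. On $(-\infty,x_k)$, the function $g$ is negative except at $k-1$ points. Since $N\ge k$, the support of $m_0$ cannot lie in this half-line. By symmetry, all the spikes are in its convex hull.

For (iii), it is enough to prove $\eta\ge0$. Then $|\eta|\le1$, which is the optimality condition for $\mathcal P_\lambda(0)$ [7]. The functions $g_j=g_{(z_1,\dots,z_j),(z_1,\dots,z_{j-1})}$ form an orthogonal basis of $V_z$, so
$$\eta_z=\sum_j\ell(g_j)\,g_j/\|g_j\|^2.$$
By Lemma 4 and (5), $\eta\ge\eta_z\ge0$ on $(x_k,\infty)$. The same holds on $(-\infty,x_1)$ by symmetry. For $x\in[x_1,x_k]$, we apply Lemma 2(a,b) in (5), with $\beta\le 2t$, and obtain
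$$1-\eta(x)\le C(2t)^{2k}/\gamma_{2k}\le C(2et^2/k)^k.$$
This is at most $1$ when $k\ge Ct^2$.

### 4.4 Proof of Theorem 1(i)

**A priori bounds.** Take $x=\bar x$ in (5). Then $\beta=0$ and $\Delta\le Ct/\sqrt k$. By (2) and Lemma 2(a),
$$m_0(Q^2K_{\bar x})\le\lambda\gamma_{2k}\,e^{Ct/\sqrt k}.\tag{6}$$

Let $\theta=\lambda/\Lambda_{k-1}$. We claim that $\theta\le C$. For $k=1$ this is the hypothesis $\lambda<\Lambda_0$. For $k\ge2$, let $\xi$ be the $k-1$ Gauss nodes of $\nu_{k-1}$ and let $g=g_{z',(\xi,\xi)}$. By Lemma 2(b), (4) and (2),
$$\lambda\gamma_{2k-2}/C\le\lambda\ell(g)\le m_0(g)\le Ch_{k-1}(\nu_{k-1}),$$
which proves the claim.

Now let $\mu$ be $m_0$ or any $K_cm_0$ with $|c|\le t$. The corresponding values of $\rho$ are comparable, and (6) gives
$$\delta\le\rho\le C\sqrt{k\theta}\le C\sqrt k.\tag{7}$$
Lemma 3 yields the first assertion of (ii). Applied to $m_0$, it also yields
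$$|\bar x-c_k|\le C\rho/k\le C/\sqrt k.\tag{8}$$

**Lower bound on $\lambda$.** By (6) and (8),
$$h_k(\nu_k)\le\nu_k(Q^2)\le e^{2t|\bar x-c_k|}\,m_0(Q^2K_{\bar x})\le\lambda\gamma_{2k}\,e^{C\varepsilon_k}.$$

**Soft thresholding.** If $k=1$, then $m_0(K_x)\le\lambda+m(K_x)$, with equality at $x_1$. So $\Lambda_0(m_0)=\lambda+\Lambda_0(m)$ exactly.

Let $k\ge2$. Let $\tilde\nu=K_{\tilde c}\,m$ be the measure that defines $\Lambda_{k-1}(m)$. By (8) and interlacing, the points $\bar x$, $c_{k-1}$, $\tilde c$ and the mean of $z'$ are within $C/\sqrt k$ of each other. For $g=g_{z',(\xi,\xi)}$ with $\xi\in[-t,t]^{k-1}$, equations (2) and (4) therefore give
$$\nu_{k-1}(\omega_\xi^2)=e^{O(\varepsilon_k)}\big(\tilde\nu(\omega_\xi^2)+\lambda\ell(g)\big).\tag{9}$$

First let $\xi$ be the Gauss nodes of $\nu_{k-1}$. By (7), Lemma 3 and interlacing, $\sum_{i<k}|\xi_i-x_i|\le C\sqrt k\log(2k)$. Hence $\Delta\le C\varepsilon_k$, and (9) with Lemma 2(b) gives
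$$\Lambda_{k-1}\ge e^{-C\varepsilon_k}(\Lambda_{k-1}(m)+\lambda).$$

Next let $\xi$ be the $k-1$ Gauss nodes of $\tilde\nu$. They interlace the $x_i$, so $\beta+\Delta\le Ct/\sqrt k$. Then (9) with Lemma 2(a) gives
$$\Lambda_{k-1}\le e^{C\varepsilon_k}(\Lambda_{k-1}(m)+\lambda).$$
These two bounds complete the proof of (i).

## 5 Convergence to the Gauss Nodes

Fix $|c|\le t$, and let $P_j,h_j,\delta,\rho$ refer to $\mu=K_cm_0$. We estimate each term of
$$\delta^2=\sum_{j<k}\frac{\mu(QP_j)^2}{h_jh_{k-1}}.$$

Write $j=k-l$ and $d=2k-l$, with $1\le l\le k$. The numbers $z_i-\bar x$ have sum zero, so they can be ordered with all partial sums in $[-2t,2t]$. Thus $z$ has a subfamily $a$ of $d+1$ entries with $|\bar a-\bar x|\le2t/(d+1)$.

Let $b$ be the zeros of $QP_j$, and let $g=g_{a,b}\in V_z$. Since $m(g)=0$, equation (4) reads $m_0(g)=\lambda\ell(g)$. By (2) and the Cauchy–Schwarz inequality,
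$$\frac{|\mu(QP_j)|}{\sqrt{h_jh_{k-1}}}\le C\Big(\frac{t^2}k+t|\bar x-c|\Big)\rho+\frac{\lambda|\ell(g)|}{\sqrt{h_jh_{k-1}}}.\tag{10}$$

We bound the last term. By Lemma 3 and the rule on sums of zeros, $\beta\le(\delta+4tl)/\sqrt k$. So $e^{2\beta}\le C^l$ by (7). Moreover,
$$\gamma_{2k-l}\le C^lk^{1-l/2}\gamma_{2k-2},\qquad\lambda\gamma_{2k-2}\le C\theta h_{k-1},\qquad h_{k-1}\le t^{2l-2}h_j.$$
For $l\ge2$, Lemma 2(a) bounds the last term of (10) by $C\theta t\,(C/\sqrt k)^{l-2}$. Since $l\le k$, these bounds have sum at most $C\theta t$. For $l=1$, the degree $d$ is odd, and Lemma 2(c) gives the bound $C\theta(t+\delta)$. Altogether,
$$\delta\le C\Big(\frac{t^2}{\sqrt k}+t\sqrt k\,|\bar x-c|\Big)\rho+C\theta(t+\delta).\tag{11}$$

Now take $c=c_k$. By (8),
$$\delta\le Ct(t+\rho)\rho/\sqrt k+C\theta(t+\delta).\tag{12}$$
Inserting $\rho\le C\sqrt{k\theta}$ and $t+\rho\le2(t+\delta)$ gives $\delta\le C\sqrt\theta\,(t+\delta)$. If $\theta$ is small enough, it follows that
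$$\delta\le Ct\sqrt\theta\le t,\qquad\rho\le2t.\tag{13}$$
Returning to (12), we get $\delta\le Ct(t^2/\sqrt k+\theta)$. Lemma 3 now gives (ii), and Theorem 1 is proved. ∎

## 6 Stability to Noise

We prove Theorem 2. Below, $C$ does not depend on $C_1$, which is chosen large at the end. By Theorem 1(i) and (1), $m=m_\lambda$ has exactly $k$ spikes. By Section 4.3, $\eta\ge0$ and $m$ solves $\mathcal P_\lambda(0)$.

Let $\hat m$ solve $\mathcal P_\lambda(w)$, and let $\hat\eta=\Phi^*(\Phi m_0+w-\Phi\hat m)/\lambda$. Monotonicity of the subdifferential gives $(\hat m-m)(\hat\eta-\eta)\ge0$. Expanding $\|w\|^2$, we obtain
$$\|\Phi(\hat m-m)\|^2+\lambda^2\|\hat\eta-\eta\|^2\le\|w\|^2.\tag{14}$$
Hence $\hat\eta>-1$, so $\hat m\ge0$. From now on we translate so that $\bar x=0$.

**Lemma 5.** *For all $x\in\mathbb R$ and $b\in[-2t,2t]^d$ with $d\geq1$,*
$$\|\omega_bK_x\|\le Ce^{4|\sum b_j|/\sqrt d}\,\|y^dK_x\|.$$
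*Moreover, $\ell(Q^2K_x)\ge\gamma_{2k}/C$ and $\|Q^2K_x\|\le Ck^{1/4}\ell(Q^2K_x)$.*

*Proof.* For a polynomial $q$, we have $\|qK_x\|^2=\sum_jq^{(j)}(x)^2/j!$. So differentiating a polynomial of degree $j$ multiplies this norm by at most $\sqrt j$. It follows that
$$\|y^{d-r}K_x\|\le\sqrt{(d-r)!/d!}\,\|y^dK_x\|\le(e/d)^{r/2}\|y^dK_x\|.$$
For complex $s$, we have $|\prod(1-b_js)|\le\exp(|s||\sum b_j|+\frac12|s|^2\sum b_j^2)$. By Cauchy's estimate on $|s|=4/\sqrt d$, the coefficient of $y^{d-r}$ in $\omega_b$ is at most $Ce^{4|\sum b_j|/\sqrt d}(\sqrt d/4)^r$ in absolute value. Summing over $r$ gives the first claim.

Let $n=2k$ and $t_j=\binom nj\sqrt{j!}\,|x|^{n-j}$, so that $\|y^nK_x\|\le\sum_jt_j$. For odd $j$, we have $t_j^2\le4t_{j-1}t_{j+1}$. For even $j$, we have $\sqrt{j!}\le Ck^{1/4}\gamma_j$. Therefore
$$\|Q^2K_x\|\le C\|y^nK_x\|\le Ck^{1/4}\,\mathbb E(x+G)^n=Ck^{1/4}\ell(y^nK_x).$$

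It remains to show $\ell(Q^2K_x)\ge\ell(y^nK_x)/C$, since $\ell(y^nK_x)\ge\gamma_n$. Because $\sum x_i=0$, we have $Q(y)^2\ge y^n/C$ for $|y|\ge\max(4T,\sqrt k/2)$. This region carries a fraction at least $1/C$ of the measure $y^nK_0\,\ell$. The same holds for $y^nK_x\,\ell$, whose even part differs from it by a factor proportional to $\cosh(xy)$, which increases with $|y|$. ∎

**At most $k$ spikes.** The derivative $\partial_x$ acts on $e^{x^2/2}K_x(y)$ as multiplication by $y$. Hence
$$e^{-x^2/2}\,Q(\partial)^2\big[e^{x^2/2}(1-\hat\eta)\big](x)=\ell(Q^2K_x)-\frac{m_0(Q^2K_x)}\lambda-\langle\hat\eta-\eta,Q^2K_x\rangle.$$
By (13), with $h_j=h_j(\nu_k)$,
$$m_0(Q^2)\le C(h_k+\delta^2h_{k-1})\le C\gamma_{2k}(\Lambda_k+t^2\lambda/k).$$
By Lemma 5 and (14), the two subtracted terms are therefore at most $(C/C_1)\,\ell(Q^2K_x)$ in absolute value. So the right-hand side is positive for all $x$.

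By Rolle's theorem, each factor $\partial-x_i$ removes at most one real zero, counted with multiplicity. Thus $1-\hat\eta$ has at most $2k$ zeros. Each spike of $\hat m$ accounts for at least two.

**At least $k$ spikes.** Let $R_j$ be the monic orthogonal polynomials of $K_0m$, with squared norms $\tilde h_j$, and let $r_j=R_j/\tilde h_j^{1/2}$ for $j<k$. Note that $R_k=Q$. Theorem 1(i) gives $\tilde h_{k-1}\ge\Lambda_{k-1}\gamma_{2k-2}/C$.

The sum of the zeros of $R_{k-l}$ is at most $2tl$ in absolute value. So (14) and Lemma 5 give, for $0\le l,l'\le k$,
$$|(\hat m-m)(R_{k-l}R_{k-l'}K_0)|\le\|w\|\,C^{1+l+l'}\sqrt{(2k-l-l')!}\le C\|w\|\,k^{5/4}\gamma_{2k-2}\,(C/\sqrt k)^{l+l'}.$$
Recall that $\tilde h_{k-1}\le t^{2l-2}\tilde h_{k-l}$ and that $\sum_{l=1}^k(C/\sqrt k)^{l-1}$ is bounded. Summing, we obtain
$$\sum_{i,j<k}|(\hat m-m)(r_ir_jK_0)|\le\frac{Ck^{1/4}\|w\|}{\Lambda_{k-1}}\le\frac12,\qquad\sum_{j<k}|\hat m(Qr_jK_0)|\le\frac{Ck^{3/4}\|w\|}{\Lambda_{k-1}}\,\tilde h_{k-1}^{1/2}.$$
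The Gram matrix $\Gamma$ of $r_0,\dots,r_{k-1}$ in $L^2(K_0\hat m)$ is thus within $1/2$ of the identity. In particular, $\hat m$ has at least $k$ spikes.

**Positions.** Write $\prod(y-\hat x_i)=Q+\sum_{j<k}v_jr_j$. This polynomial vanishes on $\operatorname{supp}\hat m$, so $\Gamma v=-(\hat m(Qr_jK_0))_j$. Hence $|v|\le Ck^{3/4}\|w\|\,\tilde h_{k-1}^{1/2}/\Lambda_{k-1}$. Lemma 3, applied to $K_0m$, concludes the proof. ∎

## 7 Conclusion

For the Gaussian filter, the output of the BLASSO on an unresolved positive source is determined by the orthogonal polynomials of that source. Their norms give the number of spikes, and their zeros give the positions. Exact recovery of a cluster is the last step of this path. For a source with a density, the path never ends, and the limiting distribution of the spikes of a regular source depends only on its support.

## A Proofs of the Remaining Results

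### A.1 Proof of Lemma 1

Translate so that $\bar a=0$, and let $n=d+1$. Then $\|M\|\le2t$, $|b_j|\le2t$, $\operatorname{tr}M=0$ and $\operatorname{tr}M^2=n\sigma^2$. Let $\langle\cdot\rangle$ be the expectation tilted by $e^{\operatorname{tr}(M\operatorname{diag}(b,y))}$. Then $(\log W)'=\langle M_{nn}\rangle$, which gives the first bound.

For the second, we use the Schwinger–Dyson equations of the unitary group, as in [3]. Haar measure is invariant under the derivation $\partial_XM=[X,M]$ for skew-Hermitian $X$, hence for every $X$ by complex linearity. For the matrix unit $X=E_{jn}$ with $j\le d$, this gives
$$\langle\partial_XF\rangle=(y-b_j)\langle FM_{nj}\rangle$$
for every polynomial $F$ in the entries of $M$.

We take $F=M_{jn}$, $(M^2)_{jn}$ and $M_{nn}M_{jn}$. The corresponding $\partial_XF$ are
$$M_{nn}-M_{jj},\qquad(M^2)_{nn}-(M^2)_{jj},\qquad M_{nn}(M_{nn}-M_{jj})-|M_{nj}|^2.$$
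Summing over $j\le d$ yields
$$\begin{aligned}n\langle M_{nn}\rangle&=y\,\langle(M^2)_{nn}-M_{nn}^2\rangle+O(t^3),\\ n\langle(M^2)_{nn}\rangle&=n\sigma^2+O(t^3(|y|+t)),\\ n\langle M_{nn}^2\rangle&=O(t^2+t^3(|y|+t)).\end{aligned}$$
Therefore $(\log W)'(y)=\sigma^2y/d+O\big(t^2d^{-1}(1+y^2/d)\big)$. We conclude by integrating from $0$ to $y$. ∎

### A.2 Proof of Lemma 2

Translate so that $\bar a=0$, and let $p=\omega_bW$, so that $\ell(g)=\mathbb E\,p(G)$. The first bound of Lemma 1 gives
$$|p(y)-y^d|\le Ct\,d\,(|y|+2T+1)^{d+1}e^{2T|y|}.\tag{15}$$
For bounded $d$, we get $\mathbb E|p(G)-G^d|\le Ct$, and also $g\ge1/C$ on $[2T+1,2T+2]$. These two facts imply all the claims.

Let $d$ be large, and let $\Omega=\{y:d/2\le y^2\le2d\}$. By (15) and Laplace's method,
$$\mathbb E\big[|p(G)-G^d|;\,G\notin\Omega\big]\le Cte^{-d/C}\gamma_d.\tag{16}$$
On $\Omega$, we expand $\sum\log(1-b_j/y)$ and use Lemma 1. With $s=\sum b_j$, this gives
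$$p(y)=y^d\exp\Big(-\frac sy+R(y)+O\Big(\frac{t^2}{\sqrt d}\Big)\Big),\qquad R(y)=\frac{\sigma^2y^2}{2d}-\frac{d\tau^2}{2y^2}.\tag{17}$$
Here $|s/y|\le2\beta$. The function $R$ is even and bounded, and $|R(y)|\le|\sigma^2-\tau^2|+Ct^2|y^2/d-1|$.

Let $Y$ have law $|y|^dK_0\,\ell/\gamma_d$. Then $Y$ is symmetric and $Y^2$ is chi-squared with $d+1$ degrees of freedom. Hence $\mathbb E[|R(Y)|;Y\in\Omega]\le C\Delta$, and $\mathbb P(Y\in\Omega)\ge1/2$.

Equations (16) and (17) now give $\ell(|g|)\le\gamma_de^{2\beta}(1+C\Delta)$, which is (a).

If $g\ge0$, then $d$ is even. Pairing $y$ with $-y$ replaces $e^{-s/y}$ by $\cosh(s/y)\ge1$. So $\ell(g)\ge\gamma_d\max(1-C\Delta,1/C)$, which implies the first part of (b). The second part follows from (17) at whichever point $y=\pm\sqrt d$ satisfies $s/y\le0$.

If $d$ is odd, the same pairing produces $|\sinh(s/y)|\le2\beta e^{2\beta}$, and $y^d$ integrates to zero outside $\Omega$. This gives (c). ∎

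### A.3 Proof of the Corollaries

*Corollary 1.* The weights $K_c$ equal $1+O(t^2)$ on $[-t,t]$, which gives the asymptotics of $\Lambda_j$. The number and positions of the spikes follow from Theorem 1 and (1). For $j<k$, apply (4) to $g_{a,0}$, with $0\in\mathbb R^j$ and $a$ a subfamily of $z$. This function equals $y^j(1+O(t^2))$ on $[-t,t]$, and $\lambda\ell(g_{a,0})=O(\lambda)=o(t^j)$. So the moments of order less than $k$ of the dilated measure converge to those of $\mu$. Together with the nodes, they determine the weights.

*Corollary 2.* All the $\Lambda_j$ are positive, so $k\to\infty$ by Theorem 1(i), and (iii) applies. By (i) and regularity,
$$\log(1/\lambda)=k\log\frac{2k}{e(\operatorname{cap}S)^2}+o(k),$$
which gives the asymptotics of $k$. The Gauss nodes of a regular measure on $\mathbb R$ with $\operatorname{cap}S>0$ are asymptotically distributed by the equilibrium measure [16]. By the first bound in (ii), so are the $x_i$.

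Under the last hypothesis, $c_k\to0$. Szegő's theorem [18, Theorem 12.7.1] states that
$$h_k(f\,dy)\sim\pi t\,(t/2)^{2k}\exp\Big(\frac1\pi\int_0^\pi\log f(t\cos s)\,ds\Big).$$
We apply it to $fK_0$.

*Corollary 3.* If $m$ had fewer than $k$ atoms, adding a small atom anywhere would show that $\Phi^*\Phi(m-m_0)=0$. Then $m=m_0$, which is impossible. So $m$ has $k$ atoms, and stationarity in their weights and positions is exactly (4) with $\lambda=0$. In particular $m_0(g_{z,z'})=0$. As in Section 4.3, this places the atoms in the convex hull of $\operatorname{supp}m_0$.

The bound (7) served in (11) only to control $\lambda\ell(g)$. So (11) and (12) hold with $\theta=0$. Taking $c=\bar x$ in (11) gives $\delta\le\rho/2$ when $k\ge Ct^2$, hence $\rho\le2t$. By comparability, $\rho\le Ct$ for $c=c_k$. Then (12) gives $\delta\le Ct^3/\sqrt k$, and Lemma 3 concludes the proof. ∎
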